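# Rare Words Choose the Topics: Likelihood Methods in Unidentified Topic Models under Zipf's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what maximum likelihood and Latent Dirichlet Allocation (LDA) estimate when a topic model is not identified and term frequencies have a power-law tail. We assume a fixed, known number of topics, positive term probabilities, and long documents. Rare terms make up a vanishing share of the text, yet they decide among observationally equivalent parameters.

With any fixed minimum count for keeping a term, the nonnegative factorizations of the maximum likelihood estimator become indistinguishable up to labels, however large the identified set is. The estimator is consistent if every topic has nearly pure documents. It is inconsistent if topic shares are bounded away from zero, even with anchor words. Under a regularity condition, its limits maximize an explicit criterion over the identified set, and its factorizations recover that set exactly when the minimum count grows faster than the logarithm of the corpus size (and more slowly than the size itself).

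With a fixed minimum count and many more terms than documents, the LDA posterior concentrates on the maximizers of a second criterion. The robust Bayes range built on it can exclude the truth.

## 1 Introduction

A topic model writes the matrix of term-document probabilities as $P=B\Theta$. The columns of $B$ are $K$ topics, and the columns of $\Theta$ are the topic shares of $D$ documents. It is commonly fitted by maximum likelihood (Hofmann, 1999), which is equivalent to Kullback–Leibler nonnegative matrix factorization (see Carbonetto et al., 2021), or by LDA (Blei, Ng and Jordan, 2003).

Ke, Montiel Olea and Nesbit (2024), henceforth KMN, show that $(B,\Theta)$ is not identified. They propose reporting the range of a functional over all factorizations of $P$. Their Algorithm 1 does so for each posterior draw, following Giacomini and Kitagawa (2021). Their Algorithm 2 does so for the maximum likelihood estimator (MLE). Their large-sample theory holds the vocabulary fixed, and they caution that zero counts can make the second range too narrow.

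In real text, zero counts do not disappear, because longer corpora keep producing new rare words. We ask what these procedures estimate in that case. Throughout, the model is correctly specified with fixed $K$ and positive term probabilities. The $v$-th term has frequency of order $v^{-1/\gamma}$, where $0<\gamma<1$. Documents have expected length $N\to\infty$, with $\log D=o(N)$. The researcher keeps the terms that occur at least $c$ times, and $n=ND$.

Theorem 1 concerns a fixed cutoff $c$. The range reported by Algorithm 2 has vanishing width, whatever the width of the identified set. If interior factorizations (defined in Section 3) are dense in the identified set, the limits of the MLE maximize an explicit criterion $\Psi$ over that set.

This has a positive consequence (Corollary 1). If every topic has nearly pure documents, as happens with a growing number of Dirichlet topic shares, *the unrestricted MLE is consistent although the model is not identified*. If all shares are bounded away from zero, it is inconsistent, even when every term is an anchor word.

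Theorem 2 lets the cutoff grow, with $c=o(n)$. Under the same density condition, the factorizations of the MLE recover the identified set if and only if $c/\log n\to\infty$. Cutoffs of order $\log n$ remove factorizations with a small margin. Cutoffs that grow more slowly leave only those whose margin is at least that of every interior factorization.

Theorem 3 covers LDA when $c$ is fixed and $D\log n=o(n^\gamma)$. The posterior concentrates on the maximizers of a criterion $\Psi_\eta$ that involves the prior on topics. Algorithm 1 then explores only the factorizations on one side of these maximizers.

**OVERVIEW OF THE MECHANISM:** A term that occurs once, in document $d$, is best fitted by the topic most over-represented in $d$. Up to a constant, it adds $\log\max_k(\theta_{kd}/\bar\theta_k)$ to the log likelihood, where $\bar\theta_k$ is the average share of topic $k$. This amount differs across observationally equivalent parameters. There are of order $n^\gamma$ rare terms. That is too few to pull the estimator off the identified set, but enough to determine its position within it.

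The mechanism is a form of the incidental parameters problem of Neyman and Scott (1948). It contrasts with fixed-dimensional models, where the posterior stays spread over the identified set (Moon and Schorfheide, 2012).

The closest results are those of Jang and Hero (2019) and Chen et al. (2023), who connect a uniform prior on topic shares to minimum-volume factorizations. Other guarantees build anchor words into the estimator (Arora, Ge and Moitra, 2012) or require a unique factorization (Huang, Sidiropoulos and Swami, 2014). Corollary 1 uses no prior, penalty or restriction in the estimator. Kubjas, Robeva and Sturmfels (2015) document that the MLE often lies on the boundary of the model. The link between exponentially decaying losses and maximum margins is familiar from classification (Rosset, Zhu and Hastie, 2004).

Sections 2 and 3 describe the model and its identified set. Section 4 states the theorems, and Section 5 applies them to the algorithms of KMN. Section 6 gives an example, and Section 7 concludes. All proofs are in the Appendix.

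## 2 Statistical Model

Fix $K\ge2$, and let $\Delta$ be the probability simplex in $\mathbb R^K$. Terms are indexed by $v=1,2,\dots$. The true topic matrix $B^0$ is column stochastic. We write its rows as $B^0_v=f_vb_v$, with $f_v>0$ and $b_v\in\Delta$. Document $d$ has true topic shares $x_d\in\Delta$.

Document lengths are Poisson with mean $N$, as in Blei, Ng and Jordan (2003). The counts are therefore independent, with
$$n_{vd}\sim\text{Poisson}\big(N\langle B^0_v,x_d\rangle\big).$$

**Assumption 1.** $N\to\infty$ and $\log D=o(N)$; the number of documents may be fixed. In addition:

1. The empirical distribution of $x_1,\dots,x_D$ converges weakly to a law $G$. Its support $\mathcal X$ contains every $x_d$ and spans $\mathbb R^K$.
2. $v^{1/\gamma}f_v$ has a finite positive limit for some $\gamma\in(0,1)$. The empirical distribution of $b_1,\dots,b_v$ converges weakly to a law $H$. Its support contains every $b_v$ and spans $\mathbb R^K$.
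3. $\langle b,x\rangle>0$ for all $b\in\operatorname{supp}H$ and $x\in\mathcal X$.

Let $n_v=\sum_dn_{vd}$. The researcher retains the $V$ terms with $n_v\ge c$, so $c=1$ means no trimming. The likelihood is
$$\prod_{v:\,n_v\ge c}\ \prod_d\,(B\Theta)_{vd}^{\,n_{vd}},\tag{1}$$
where $B$ and $\Theta$ are column stochastic, of sizes $V\times K$ and $K\times D$. An MLE is any global maximizer of (1). LDA combines (1) with independent symmetric Dirichlet priors, with parameter $\eta$ for the columns $\beta_k$ of $B$ and $\alpha$ for the columns $\theta_d$ of $\Theta$.

We pad $B$ with zeros and compare parameters in the distance
$$\sum_k\|\beta_k-\beta_k'\|_1+\frac1D\sum_d\|\theta_d-\theta_d'\|_1.\tag{2}$$

## 3 Identification

We use the description of factorizations as nested simplices (Mond, Smith and van Straten, 2003). Let $\bar x=\int x\,dG$, and define
$$\mathcal O=\{t\in\mathbb R^K:\langle t,\bar x\rangle=1,\ \langle t,x\rangle\ge0\text{ on }\mathcal X\},\qquad \mathcal S=\{b/\langle b,\bar x\rangle:b\in\operatorname{supp}H\}.$$
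Each $t$ in the compact convex set $\mathcal O$ defines a distribution over documents, $G_t(dx)=\langle t,x\rangle G(dx)$. Interiors and boundaries are taken in the hyperplane $\langle t,\bar x\rangle=1$. Assumption 1 gives $\mathcal S\subset\operatorname{int}\mathcal O$.

Write $B^0_v=p_vs_v$, where $p_v=\langle B_v^0,\bar x\rangle$ and $s_v\in\mathcal S$. For $T=(t_1,\dots,t_K)$, let $[T]$ denote its convex hull. The identified set is the compact set
$$\mathcal I=\{T\in\mathcal O^K:\mathcal S\subset[T]\}.$$

To recover the parameters from $T\in\mathcal I$, let $\pi^T_v$ be the barycentric coordinates of $s_v$ in $T$. The vector $m^T=\sum_vp_v\pi_v^T$ is positive, and it gives the barycentric coordinates of $\mathbf 1=(1,\dots,1)$. Set
$$B^T_{vk}=p_v\pi^T_{vk}/m^T_k,\qquad\theta^T_{kd}=m^T_k\langle t_k,x_d\rangle.$$
Then $(B^T\Theta^T)_{vd}=\langle B^0_v,x_d\rangle$, and $m_k^T$ is the limiting average share of topic $k$. The kernel $\langle B_v^0,x\rangle$, $x\in\mathcal X$, has rank $K$, so all its $K$-topic factorizations arise in this way. The truth is $T^0$, with $t^0_k=e_k/\bar x_k$.

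If $[T]\subset[T']$, the shares under $T$ are a garbling of those under $T'$. Larger simplices thus make documents look purer.

We call $T$ *interior* if $\mathcal S\subset\operatorname{int}[T]$ and $[T]\subset\operatorname{int}\mathcal O$. We call $\mathcal I$ *regular* if its interior elements are dense in it. This always holds when $K=2$.

We identify $T$ with $(B^T,\Theta^T)$. A random set of parameters *approaches* $\mathcal A\subset\mathcal I$ if the largest distance from one of its elements to $\mathcal A$ tends to zero in probability.

## 4 What the Likelihood Selects

### 4.1 Maximum Likelihood with a Fixed Cutoff

In the limit, a randomly chosen retained term is described by a triple $(j,s,X)$:

- Its count $j\ge c$ has probabilities proportional to $\Gamma(j-\gamma)/j!$.
- Independently, $s=b/\langle b,\bar x\rangle$, where $b$ has law proportional to $\langle b,\bar x\rangle^\gamma H(db)$.
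- Given $(j,s)$, the documents $X=(X_1,\dots,X_j)$ in which it occurs are i.i.d. from $G_s$.

Define
$$u(T;X)=\max_{t\in[T]}\sum_i\log\langle t,X_i\rangle,\qquad u_0=\sum_i\log\langle s,X_i\rangle,\qquad\Psi(T)=E[u(T;X)-u_0].$$
Thus $\Psi(T)$ is the average amount by which $T$ allows a term to be overfitted.

**Theorem 1.** *Let Assumption 1 hold, and fix $c$.*

*(a) $\Psi$ is finite and continuous on $\mathcal I$. If $[T]\subsetneq[T']$, then $\Psi(T)<\Psi(T')$.*

*(b) The set of MLEs approaches*
$$\mathcal I^*=\{T\in\mathcal I:\Psi(T)\ge\Psi(T')\text{ for every interior }T'\}.$$
*If $\mathcal I$ is regular, then $\mathcal I^*=\arg\max_{\mathcal I}\Psi$.*

*(c) After the best relabeling of topics, the largest distance between two MLEs with the same product $B\Theta$ tends to zero in probability.*

*Proof.* See Appendix A.2. ∎

Part (c) requires neither regularity nor a unique maximizer of $\Psi$.

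**Corollary 1.** *Let Assumption 1 hold, and fix $c$.*

*(a) If $e_1,\dots,e_K\in\mathcal X$, then $\mathcal I$ contains a continuum of factorizations, but every MLE is consistent up to labels.*

*(b) If all coordinates are positive on $\mathcal X$, then, with probability tending to one, every MLE is bounded away from every relabeling of the truth.*

*Proof.* See Appendix A.2. ∎

### 4.2 Maximum Likelihood with a Growing Cutoff

A frequent term distinguishes among interior factorizations only when its occurrences are unusual. Let $\mathcal K_\rho$ be the set of distributions $r$ on $\mathcal X$ with $\mathrm{KL}(r\|G_s)\le\rho$ for some $s\in\mathcal S$. Call a maximizer over $\mathcal O$ of $\int\log\langle t,x\rangle\,dr$ a *fit* of $r$. The *margin* of $T\in\mathcal I$ is
$$\mu(T)=\sup\{\rho\ge0:\text{every fit of every }r\in\mathcal K_\rho\text{ lies in }[T]\}.$$
Let $\rho^*$ be the supremum of the margins of interior factorizations.

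**Theorem 2.** *Let Assumption 1 hold, and suppose that an interior factorization exists. Let $c\to\infty$, $c=o(n)$, and $\gamma\log n/c\to\rho\in[0,\infty]$. Then $\rho^*>0$, and:*

*(a) The set of MLEs approaches $\{T\in\mathcal I:\mu(T)\ge\min(\rho,\rho^*)\}$.*

*(b) If $T$ is interior and $\mu(T)>\rho$, the product $B\Theta$ of any MLE has an exact factorization at distance $o_P(1)$ from $T$.*

*(c) If $\mathcal I$ is regular, the set of exact factorizations of that product converges in probability to $\mathcal I$, in Hausdorff distance, if and only if $\rho=0$.*

*Proof.* See Appendix A.3. ∎

### 4.3 The LDA Posterior

LDA integrates over the parameters of a rare term. Accordingly, define
$$u_\eta(T;X)=\log\int\prod_i\Big\langle\sum_k\pi_kt_k,X_i\Big\rangle\,\mathrm{Dir}_\eta(d\pi),$$
$$\Psi_\eta(T)=E[u_\eta(T;X)-u_0]-\eta\sum_k\log m^T_k .$$
Let $\mathcal I_\eta=\arg\max_{\mathcal I}\Psi_\eta$, and let
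$$\mathcal I_\eta^\uparrow=\{T'\in\mathcal I:[T']\supset[T]\text{ for some }T\in\mathcal I_\eta\}.$$

**Theorem 3.** *Let Assumption 1 hold. Fix $c$, $\alpha$ and $\eta$, and suppose that $D\log n=o(n^\gamma)$. For every $\varepsilon>0$, the posterior probability of each of the following events tends to one in probability:*

*(a) $(B,\Theta)$ is within $\varepsilon$ of $\mathcal I_\eta$.*

*(b) Every exact factorization of $B\Theta$ is within $\varepsilon$ of $\mathcal I^\uparrow_\eta$.*

*Moreover, as $\eta\to\infty$, every limit point of $\mathcal I_\eta$ minimizes $\prod_km^T_k$ over $\mathcal I$.*

*Proof.* See Appendix A.4. ∎

In this regime the set $\mathcal I_\eta$ does not depend on $\alpha$.

## 5 Consequences for Robust Algorithms

Consider a functional $\lambda(B,\Theta)$ that is invariant to labels, and is bounded and uniformly continuous in (2), uniformly in $n$. The average Herfindahl index $D^{-1}\sum_d\sum_k\theta_{kd}^2$ is one example.

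**Algorithm 1.** Under the conditions of Theorem 3, the range of posterior means lies asymptotically between the smallest and largest values of $\lambda$ on $\mathcal I_\eta^\uparrow$. The baseline prior thus restricts the range that is meant to measure its influence.

**Algorithm 2.** Under the conditions of Theorem 1, the reported range has width $o_P(1)$. A narrow range is then no evidence of identification. Theorem 2 gives a remedy when $\mathcal I$ is regular: keep only terms whose counts are large relative to $\log n$.

KMN's application keeps 200 of 20,293 terms, with an average of about 1,700 occurrences each. Their selection rule is not a count cutoff, but it goes in the direction that Theorem 2 recommends. Our results do not overturn their empirical finding.

## 6 Illustrative Example

Take two topics with disjoint vocabularies, each giving probability $6/(\pi^2i^2)$ to its $i$-th term. Every term is an anchor word, and $\gamma=1/2$. There are two "pre" documents, with shares $0.6$ and $0.8$ of the first topic, and one "post" document, with share $0.75$. Following KMN, we consider the percent change in the average Herfindahl index from pre to post.

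Up to labels, the factorizations replace a share $x$ by $(x-l)/(h-l)$, where $l\in[0,0.6]$ and $h\in[0.8,1]$. A larger $[T]$ corresponds to a smaller interval $[l,h]$. By Theorem 1, the MLE selects $(l,h)=(0.6,0.8)$.

The average share ranges from $7/24$ to $43/48$. The product $m_1^Tm_2^T$ is therefore smallest at $(0,0.8)$, where that share is $43/48$. For any fixed cutoff, the limits are:

| | Pre shares | Post share | Change |
|---|---|---|---|
| Truth | 0.6, 0.8 | 0.75 | +4.2% |
| MLE and Algorithm 2 | 0, 1 | 0.75 | −37.5% |
| LDA ($n\to\infty$, then $\eta\to\infty$) | 0.75, 1 | 0.9375 | +8.7% |

Algorithm 2 reports the wrong sign with a range of vanishing width. For large $\eta$, every element of $\mathcal I_\eta^\uparrow$ has $h$ close to $0.8$. Algorithm 1 then places the Herfindahl index of the second document close to $1$, while its true value is $0.68$.

## 7 Conclusion

Under Assumption 1, the likelihood systematically favors some parts of the identified set, and the rare terms determine which. This can make maximum likelihood consistent without identification. It can also make a wrong answer look robust. The minimum term count plays a role similar to that of a prior.

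Our results concern global maximizers, exact posteriors and a correctly chosen $K$. We have not analyzed the LDA posterior with a growing cutoff, or with as many documents as terms.

## A Appendix

The letters $C$ and $\kappa$ denote positive constants that do not depend on $n$. The constants $\varepsilon_J$ tend to zero as $J\to\infty$. Let $N_d$ be the number of retained tokens in document $d$, and let $n'=\sum_dN_d$. Sums of likelihood terms run over retained $v$.

Let $\bar x_D=D^{-1}\sum_dx_d$. Given the totals $(n_v)$, tokens are independent, and a token of term $v$ falls in document $d$ with probability $q_v(d)/D$, where
$$q_v(d)=\langle s_v,x_d\rangle/\langle s_v,\bar x_D\rangle.$$
Let $X_v$ list the vectors $x_d$ of these tokens in random order, and let $r_v$ be their empirical distribution. For a function $g$ of $d$, write $\|g\|=D^{-1}\sum_d|g(d)|$.

The theorems assert convergence in probability. We may therefore pass to a subsequence on which countably many of the probabilistic statements below hold almost surely, and fix such an outcome. We do so whenever we argue with sequences of parameters.

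### A.1 Preliminary Results

The first lemma is a marked version of the occupancy calculation of Karlin (1967).

**Lemma 1.**

*(a) $E\#\{v:n_v\ge j\}\le C(n/j)^\gamma$. For each $J\ge0$, $\sum_{n_v>J}\log(n_v+1)\le(\varepsilon_J+o_P(1))n^\gamma$.*

*(b) For fixed $c$, $V/n^\gamma$ converges in probability to a positive constant. The empirical distribution of $(n_v,s_v,X_v)$ over retained terms converges weakly, in probability, to the law of $(j,s,X)$.*

*(c) If $c=o(n)$, then $\max_d|N_d/N-1|=o_P(1)$, and $\max_d|n_{vd}/N-\langle B^0_v,x_d\rangle|=o_P(1)$ for each $v$.*

*Proof.* (a) Sum the bound $P(n_v\ge j)\le\min(1,Cnv^{-1/\gamma}/j)$ over $v$. Summation by parts then shows that the sum of logarithms has mean at most $\varepsilon_Jn^\gamma$ and variance $O(n^\gamma)$.

(b) By Assumption 1, the measure $n^{-\gamma}\sum_v\delta_{(v/n^\gamma,\,b_v)}$ converges vaguely to $dz\otimes H$ on $(0,\infty)\times\Delta$. At $(z,b)$, the mean of $n_v$ tends to $az^{-1/\gamma}$, with $a$ proportional to $\langle b,\bar x\rangle$. Also,
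$$\int_0^\infty P\big(\text{Poisson}(az^{-1/\gamma})=j\big)\,dz=a^\gamma\,\gamma\,\Gamma(j-\gamma)/j! .$$
The bounds in (a) control small $z$, large $z$ and large $j$. The law of a token's vector $x_d$ is asymptotically $G_{s_v}$, uniformly in $v$. This gives convergence of the means of bounded continuous statistics. Their variances vanish by independence across terms.

(c) Apply Chernoff's bound and a union bound over $d$, using $\log D=o(N)$, to each $n_{vd}$ and to the untrimmed lengths. Finitely many terms carry probability at least $1-\varepsilon$ in every document, and they are retained with probability tending to one. ∎

Part (a) of the next lemma is a standard bracketing argument (compare Wong and Shen, 1995). For functions $\Phi=(\phi_1,\dots,\phi_K)$, write $\Phi\pi=\sum_k\pi_k\phi_k$.

**Lemma 2.**

*(a) On a probability space, let $\phi_k\ge0$ satisfy $\int\phi_k\le1+1/j$, and let $\xi_1,\dots,\xi_j$ be i.i.d. with density $q$. With constants that depend only on $K$,*
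$$E\sup_{\pi\in\Delta}\exp\Big\{\tfrac12\sum_i\log\frac{\Phi\pi}{q}(\xi_i)+\kappa j\|\Phi\pi-q\|_1^2\Big\}\le(j+1)^C.$$

*(b) Let $w$ be symmetric Dirichlet with $L$ coordinates and parameter $a$. For every probability vector $w^*$ and $\delta\in(0,1)$,*
$$P\big(w\ge(1-\delta)w^*\big)\ge\tfrac12\big(\min(a,1)\,\delta/2L\big)^{L\max(a,1)}.$$

*Proof.* (a) Round $\pi$ up to $\bar\pi$ on the grid of mesh $1/j$. There are at most $(j+1)^K$ values. The function $g=\Phi\bar\pi$ dominates $\Phi\pi$ and is within $2K/j$ of it in $L^1$. By Cauchy–Schwarz,
$$\int\sqrt{gq}=\tfrac12\Big(1+\int g\Big)-\tfrac12\int(\sqrt g-\sqrt q)^2\le1+C/j-2\kappa\|g-q\|_1^2.$$
Raise this to the power $j$, use $\|\Phi\pi-q\|_1^2\le2\|g-q\|_1^2+8K^2/j^2$, and sum over $\bar\pi$.

(b) Consider the points $(1-\delta)w^*+\delta w'$ with all $w'_i\ge1/2L$. They form a set of volume $(\delta/2)^{L-1}/(L-1)!\ge(\delta/2L)^L$. On it, the density is at least $(\delta/2L)^{L(a-1)}$ if $a\ge1$, and at least $a^L/2$ if $a<1$. ∎

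Jensen's inequality and part (a), and part (b) with $\delta=1/(j+1)$, give the following for all $T\in\mathcal I$:
$$u\ge u_0,\qquad E[u-u_0\mid j]\le C\log(j+1),\qquad 0\le u-u_\eta\le C_\eta\log(j+1).\tag{3}$$
Here $C_\eta\le C\eta$ for $\eta\ge1$. For each $j$, both $u$ and $u_\eta$ are continuous in $(T,X)$ and bounded, since $\mathbf 1\in[T]$. Because $E\log(j+1)<\infty$, the criteria $\Psi$ and $\Psi_\eta$ are finite and continuous.

**A change of parameters.** Adjoin to $(B,\Theta)$ a probability vector $\omega$ over documents, and set
$$m_k=\sum_d\omega_d\theta_{kd},\quad\phi_k(d)=\frac{D\omega_d\theta_{kd}}{m_k},\quad y_v=\sum_km_kB_{vk},\quad\pi_{vk}=\frac{m_kB_{vk}}{y_v}.$$
Ratios $0/0$ are completed to arbitrary distributions. Then
$$\omega_d(B\Theta)_{vd}=y_v\,(\Phi\pi_v)(d)/D.$$
Conversely, any probability vectors $y$ and $\pi_v$, and any $\phi_k\ge0$ with $\|\phi_k\|=1$, define a joint distribution of this form. Put
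$$\ell_v(\Phi,\pi)=\sum_dn_{vd}\log\frac{(\Phi\pi)(d)}{q_v(d)},\qquad\Lambda=-n'\,\mathrm{KL}\big((n_v/n')\,\|\,y\big)+\sum_v\ell_v(\Phi,\pi_v).$$

Up to a constant, $\Lambda$ equals $\sum_dN_d\log\omega_d$ plus the logarithm of (1). An MLE, together with $\omega_d=N_d/n'$, therefore maximizes $\Lambda$. At an MLE, each $\pi_v$ maximizes $\ell_v(\Phi,\cdot)$, and $\Phi$ maximizes $\sum_v\max_\pi\ell_v(\Phi,\pi)$.

For $T\in\mathcal I$, let $\phi^T_k(d)=\langle t_k,x_d\rangle/\langle t_k,\bar x_D\rangle$. The convex hull of $\Phi^T$ contains every $q_v$ and the constant function $1$. In particular, $\max\Lambda\ge0$.

For each $J\ge0$, with probability tending to one, all $\Phi$ and $(\pi_v)$ satisfy
$$\sum_{n_v>J}\Big\{\ell_v(\Phi,\pi_v)+\kappa n_v\|\Phi\pi_v-q_v\|^2\Big\}\le C\sum_{n_v>J}\log(n_v+1)+CD\log n.\tag{4}$$
To see this, condition on the totals and round each $\phi_k(d)$ up to a multiple of $1/n'$. Rounding does not decrease $\ell_v$, and it moves $\Phi\pi_v$ by at most $1/n'$. There are at most $(n'D+1)^{KD}$ rounded arrays. For each one, multiply the bounds of Lemma 2(a) over $v$. Markov's inequality and a union bound give (4).

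**Lemma 3.** *Let $c=o(n)$. Every sequence of parameters with $\Lambda\ge-o(n)$ has a subsequence along which, for some $T\in\mathcal I$, $\|\phi_k-\phi^T_k\|\to0$ for all $k$, $m\to m^T$, and the distance from $(B,\Theta)$ to $T$ tends to zero.*

*Proof.* For $J=0$, the right side of (4) is $o(n)$. Since $n_v/n'\to p_v>0$, we obtain $y\to p$ in $\ell^1$, and $\|\Phi\pi_v-q_v\|\to0$ for each $v$.

Choose $K$ terms whose vectors $s_v$ form an invertible matrix $S$, and let $A$ collect their vectors $\pi_v$. Because $\mathcal X$ spans $\mathbb R^K$, for large $n$ and all $z\in\mathbb R^K$,
$$\|Az\|_1\ge\|\Phi Az\|\ge\kappa\|z\|_1.$$
So $A^{-1}$ is bounded, and $SA^{-1}$ converges along a subsequence to an invertible $T$. It follows that $\|\phi_k-\langle t_k,x_\cdot\rangle\|\to0$. Since $\phi_k\ge0$ has mean one, $t_k\in\mathcal O$.

Next, $\pi_v\to T^{-1}s_v$, so $s_v\in[T]$ for every $v$. The $s_v$ are dense in $\mathcal S$, and hence $T\in\mathcal I$.

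Finally, $m=\sum_vy_v\pi_v\to m^T$, and the columns of $B_{vk}=y_v\pi_{vk}/m_k$ converge in $\ell^1$. Also, $D\omega=\sum_km_k\phi_k\to1$ in $\|\cdot\|$. The identity $D\omega_d\theta_{kd}=m_k\phi_k(d)$ then gives the convergence of $\Theta$. ∎

The next lemma compares the MLE with factorizations that have exactly the same row space. The overfitting of the $D$ documents cancels in this comparison, even when $D$ is much larger than $V$.

**Lemma 4.** *Let a sequence of MLEs converge to $T$ as in Lemma 3. Define $\tilde x_d$ by $\langle t_k,\tilde x_d\rangle=\phi_k(d)$ for all $k$, and let $\tilde X_v$ be $X_v$ with $\tilde x_d$ in place of $x_d$. Then $\max_d|\tilde x_d-x_d|\to0$. For every interior $T^*$ and large $n$,*
$$\sum_v\Delta_v\le0,\qquad\text{where }\Delta_v=u(T^*;\tilde X_v)-u(T;\tilde X_v).\tag{5}$$

*Proof.* The first-order condition for $\theta_d$ in the direction of $\theta_d^T$ is
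$$\sum_vn_{vd}\,(B\theta^T_d)_v/(B\theta_d)_v\le N_d.$$
Take any sequence of documents along which $x_d\to x$ and $\theta_d\to\theta$. Lemma 1(c) and Fatou's lemma give
$$\sum_v(B^0x)_v^2/(B^T\theta)_v\le1.$$
Both $B^0x$ and $B^T\theta$ are probability vectors, so they are equal by Cauchy–Schwarz. Since $B^T$ has rank $K$, we conclude that $\max_d|\theta_d-\theta^T_d|\to0$. As $D\omega_d\to1$ uniformly, the first claim follows.

The average of the $\tilde x_d$ has inner product one with each $t_k$, so it equals $\bar x$. The functions $\phi_k^*(d)=\langle t_k^*,\tilde x_d\rangle$ therefore have mean one. They are positive for large $n$, because $[T^*]\subset\operatorname{int}\mathcal O$. Thus $\Phi^*$ is feasible, and the optimality of $\Phi$ gives (5). ∎

For an interior $T^*$, define
$$g(r)=\max_{t\in[T^*]}\int\log\langle t,x\rangle\,dr-\max_{t\in\partial[T^*]}\int\log\langle t,x\rangle\,dr.$$
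This function is Lipschitz in the 1-Wasserstein distance.

**Lemma 5.**

*(a) If $T^*$ is interior, then $\mu(T^*)>0$. For each $\rho_2\in(0,\mu(T^*))$ there is $\delta>0$ such that, for large $n$ and all $v$ and $j$,*
$$P\big(g(r_v)\le\delta\mid n_v=j\big)\le Ce^{-\rho_2j}.$$

*(b) Under the conditions of Theorem 2, let $\rho_0<\rho_1<\rho$, and let $\mathcal U$ be a weakly open set that meets $\mathcal K_{\rho_0}$. With probability tending to one, at least $n^\gamma e^{-\rho_1c}$ retained terms have $r_v\in\mathcal U$.*

*Proof.* The sets $\mathcal K_a$ are weakly compact. The unique fit of $G_s$ is $s$, so $g>0$ on $\mathcal K_0$. By Pinsker's inequality, $g>0$ on $\mathcal K_a$ for small $a$. By concavity, $g(r)>0$ places every fit of $r$ in $[T^*]$. Hence $\mu(T^*)>0$.

Fix $\rho_3\in(\rho_2,\mu(T^*))$. We claim that $g>0$ on $\mathcal K_{\rho_3}$. Otherwise, some $r\in\mathcal K_{\rho_3}$ has a fit $t\in\partial[T^*]$. Since $t\in\operatorname{int}\mathcal O$, it satisfies the first-order condition $\int x/\langle t,x\rangle\,dr=\bar x$. Take $t'\in\mathcal O\setminus[T^*]$ near $t$, and set
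$$dr'=\frac{\langle t',x\rangle}{\langle t,x\rangle}\,dr.$$
Then $r'$ is a probability measure that satisfies the first-order condition at $t'$. It lies in $\mathcal K_a$ for some $a<\mu(T^*)$, which contradicts the definition of the margin. Let $2\delta$ be the minimum of $g$ on $\mathcal K_{\rho_3}$.

Partition $\mathcal X$ into $M$ cells of small diameter, each a $G$-continuity set of positive measure. A token of term $v$ has cell probabilities equal to $1+o(1)$ times those of $G_{s_v}$, uniformly in $v$.

We use the method of types (Dembo and Zeitouni, 1998, Section 2.1.1). For $j$ draws from a distribution $w$ on $M$ cells, there are at most $(j+1)^M$ empirical distributions $w'$. Each has probability between $(j+1)^{-M}e^{-j\mathrm{KL}(w'\|w)}$ and $e^{-j\mathrm{KL}(w'\|w)}$.

Outside an event of probability $Ce^{-\rho_2j}$, the cell frequencies of $r_v$ therefore have divergence at most $\rho_3$ from the cell probabilities of $G_{s_v}$. Spreading each cell's mass according to $G_{s_v}$ gives an element of $\mathcal K_{\rho_3}$ within one cell diameter of $r_v$. For a fine partition this implies $g(r_v)>\delta$, which proves (a).

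For (b), take $r\in\mathcal U$ and $s\in\mathcal S$ with $\mathrm{KL}(r\|G_s)\le\rho_0$. Partitioning does not increase divergence. So, for $s_v$ near $s$, $j\in[c,(1+\varepsilon)c]$ and large $n$,
$$P(r_v\in\mathcal U\mid n_v=j)\ge e^{-(\rho_0+\varepsilon)j}.$$
Apply the vague convergence in the proof of Lemma 1(b) at scale $(n/c)^\gamma$. It shows that at least $\kappa(n/c)^\gamma$ terms have $s_v$ near $s$ and $En_v/c\in[1+\varepsilon/3,1+2\varepsilon/3]$. Each has $n_v\in[c,(1+\varepsilon)c]$ with probability tending to one.

For small $\varepsilon$, the expected number of retained terms with $r_v\in\mathcal U$ thus exceeds $2n^\gamma e^{-\rho_1c}$, which diverges. Independence and Chebyshev's inequality finish the proof. ∎

Given $T^*$ and $\rho_2$, call a term *stray* if $g(r_v)\le\delta$. Let $W_J$ be the sum of $n_v$ over stray terms with $n_v\ge J$. Lemmas 1(a) and 5(a) give
$$EW_J\le CJn^\gamma e^{-\rho_2J},\qquad\operatorname{Var}W_J\le Cn^\gamma.\tag{6}$$

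In the setting of Lemma 4, for large $n$,
$$\Delta_v\ge-Cn_v\ \text{ for all }v,\qquad\Delta_v\ge0\ \text{ if }v\text{ is not stray}.\tag{7}$$
The first bound holds because $\langle t,\tilde x_d\rangle$ is bounded above on $[T]$ and bounded away from zero on $[T^*]$.

For the second, the concave function $n_v^{-1}\sum_i\log\langle t,\tilde X_{vi}\rangle$ is within $o(1)$ of $\int\log\langle t,x\rangle\,dr_v$, uniformly in $v$ and $t\in[T^*]$. Its maximum on $[T^*]$ thus exceeds its maximum on $\partial[T^*]$. By concavity, it also exceeds its value at every point of $[T]\setminus[T^*]$. This argument further shows that
$$v\text{ not stray and }\Delta_v=0\quad\Longrightarrow\quad\textstyle\sum_k\pi_{vk}t_k\in[T^*].\tag{8}$$

### A.2 Proof of Theorem 1 and Corollary 1

STEP 1 (part (a)): Finiteness and continuity follow from (3). Let $T\in\mathcal I$ and $t\in\mathcal O\setminus[T]$. Apply Lemma 2(a) on $(\mathcal X,G)$, with $q=\langle t,\cdot\rangle$ and $\phi_k=\langle t_k,\cdot\rangle$. Here $\|\Phi\pi-q\|_1$ is bounded away from zero, so for $X_i$ i.i.d. from $G_t$,
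$$E\exp\Big\{\tfrac12\Big(u(T;X)-\sum_i\log\langle t,X_i\rangle\Big)\Big\}\le(j+1)^Ce^{-\kappa j}.$$
For large $j\ge c$ the right side is below one. Hence some $X\in\mathcal X^j$ has $u(T;X)<\sum_i\log\langle t,X_i\rangle$.

By Assumption 1, the law of $X$ given $j$ in Section 4.1 has full support in $\mathcal X^j$. By continuity, for $T,T'\in\mathcal I$,
$$[T']\not\subset[T]\quad\Longrightarrow\quad P\big(u(T';X)>u(T;X)\big)>0.\tag{9}$$
Since $u$ is nondecreasing under inclusion, (a) follows.

STEP 2 (part (b)): By Lemma 3, it suffices to show that every limit $T$ of MLEs lies in $\mathcal I^*$. Take $T^*$ in a countable dense set of interior factorizations, and fix $J$. By Lemmas 1(b) and 4,
$$\frac1V\sum_{n_v\le J}\Delta_v\to E\big[(u(T^*;X)-u(T;X))\mathbf 1\{j\le J\}\big].$$
By (6) and (7), $V^{-1}\sum_{n_v>J}\Delta_v\ge-\varepsilon_J-o(1)$. Combine these with (5), and let $J\to\infty$ using (3). This gives $\Psi(T^*)\le\Psi(T)$. By continuity, the inequality holds for all interior $T^*$ and their limits.

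STEP 3 (part (c)): Consider two sequences of MLEs with the same products, converging to $T$ and $T'$. They share the fitted distributions $\Phi\pi_v=\Phi'\pi_v'$, and each of these maximizes its own $\ell_v$. Hence $u(T;\tilde X_v)=u(T';\tilde X_v')$ for every retained term. Lemmas 1(b) and 4 give $u(T;X)=u(T';X)$ almost surely. By (9), $[T]=[T']$, so $T$ and $T'$ differ only by labels.

STEP 4 (the corollary): In case (a), $\mathcal O=[T^0]$, and hence $\mathcal S\subset\operatorname{int}[T^0]$. For small $\varepsilon$, the vertices $(1-\varepsilon)t_k^0+\varepsilon\mathbf 1$ define interior factorizations, and these converge to $T^0$. Every $T\in\mathcal I^*$ therefore has $\Psi(T)\ge\Psi(T^0)$. It also has $[T]\subset[T^0]$, so Step 1 gives $[T]=[T^0]$.

In case (b), $[T^0]\subset\operatorname{int}\mathcal O$. For small $\varepsilon$, the vertices $(1+\varepsilon)t_k^0-\varepsilon\mathbf 1$ define an interior factorization whose hull strictly contains $[T^0]$. By Step 1, no relabeling of $T^0$ belongs to the compact set $\mathcal I^*$. The claim follows because $T\mapsto B^T$ is continuous and injective. ∎

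### A.3 Proof of Theorem 2

Lemma 5(a) gives $\rho^*>0$.

STEP 1 (part (a)): Suppose that MLEs converge to some $T$ with $\mu(T)<\min(\rho,\rho^*)$. Choose an interior $T^*$, from a fixed sequence whose margins tend to $\rho^*$, and rationals such that
$$\mu(T)<\rho_0<\rho_1<\rho_2<\min(\rho,\mu(T^*)).$$
Some $r\in\mathcal K_{\rho_0}$ has a fit outside $[T]$, and all its fits lie in $[T^*]$.

This fit is unique. Two fits would agree $r$-almost everywhere, by strict concavity of the logarithm. The line through them would then contain a fit on $\partial\mathcal O$, which lies outside $[T^*]$.

By compactness and monotone convergence, there are $\varepsilon,\kappa>0$ with
$$\max_{t\in[T^*]}\int\log\langle t,x\rangle\,dr>\max_{t\in[T]}\int\log(\langle t,x\rangle+\varepsilon)\,dr+2\kappa.$$
Both sides are weakly continuous in $r$. The inequality therefore holds on an open set $\mathcal U\ni r$ taken from a countable base. By Lemma 4, for large $n$, every term with $r_v\in\mathcal U$ has $\Delta_v\ge\kappa$. Lemma 5(b) and (7) now give
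$$\sum_v\Delta_v\ge\kappa n^\gamma e^{-\rho_1c}-CW_c .$$
By (6), $W_c=o_P(n^\gamma e^{-\rho_1c})$. The sum is eventually positive, which contradicts (5).

STEP 2 (part (b)): Let $T^*$ be interior, with $\rho<\rho_2<\mu(T^*)$. By (6), $EW_c\to0$. So, with probability tending to one, no retained term is stray.

Along any convergent sequence of MLEs, (5) and (7) then force $\Delta_v=0$ for all $v$. By (8), every fitted distribution $\Phi\pi_v$ is a convex combination of the functions $\phi_k^*$ in the proof of Lemma 4. These functions therefore give an exact factorization of the same product. By Lemma 3, it converges to $T^*$.

STEP 3 (part (c)): If $\rho=0$, apply (b) to a finite $\varepsilon$-net of $\mathcal I$ made of interior factorizations. Together with (a), this gives Hausdorff convergence.

If $\rho>0$, shrink an interior factorization toward $\mathbf 1$ until its boundary touches some $s\in\mathcal S$. Call the result $T$. Points $t\in\mathcal O\setminus[T]$ near $s$ are fits of $G_t$, and $\mathrm{KL}(G_t\|G_s)\to0$ as $t\to s$. Thus $\mu(T)=0$. The set in (a) is closed and excludes $T$, so convergence fails. ∎

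### A.4 Proof of Theorem 3

STEP 1 (a product prior): Give $\omega$ an independent symmetric Dirichlet prior with parameter $K\alpha$, and call the joint prior $\Pi$. The measure proportional to $e^\Lambda d\Pi$ has the LDA posterior as its $(B,\Theta)$ marginal.

Under $\Pi$, the array $(\omega_d\theta_{kd})$ is symmetric Dirichlet with parameter $\alpha$. So $m$, the $\phi_k/D$ and the $\beta_k$ are independent symmetric Dirichlet vectors, with parameters $D\alpha$, $\alpha$ and $\eta$.

Let $\Pi^\circ$ be the same prior with the parameter of $m$ changed to $V\eta$. Then
$$\frac{d\Pi}{d\Pi^\circ}=A_n\prod_km_k^{D\alpha-V\eta},\qquad|\log A_n|=O(V).\tag{10}$$
Under $\Pi^\circ$, the array $(m_kB_{vk})$ is symmetric Dirichlet with parameter $\eta$. Hence $\Phi$, $y$ and the $\pi_v\sim\mathrm{Dir}_\eta$ are independent, and
$$E_{\Pi^\circ}[e^\Lambda\mid\Phi]=Z_ne^{L(\Phi)},\qquad L(\Phi)=\sum_v\log\int e^{\ell_v(\Phi,\pi)}\,\mathrm{Dir}_\eta(d\pi).$$
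Lemma 2(b), applied to $y$ with $\delta=1/n$, gives $Z_n\ge e^{-CV\log n}$.

Let $\mathcal B=\{\Lambda<-V\log^2n\}$. Under either prior, the integral of $e^\Lambda$ over $\mathcal B$ is at most $e^{-V\log^2n}$. Lemma 3 applies outside $\mathcal B$.

STEP 2 (expansion of $L$): Write $\psi(T)=E[u_\eta(T;X)-u_0]$. We claim that, for $T\in\mathcal I$,
$$\liminf L(\Phi^T)/V\ge\psi(T),\qquad\limsup L(\Phi)/V\le\psi(T)\ \text{ if }\ \max_k\|\phi_k-\phi_k^T\|\to0.\tag{11}$$

By Lemma 1(b), the terms with $n_v\le J$ contribute $E[(u_\eta-u_0)\mathbf 1\{j\le J\}]+o(1)$ to $L(\Phi^T)/V$. Since $\max_\pi\ell_v(\Phi^T,\pi)\ge0$, Lemma 2(b) bounds each remaining summand below by $-C\log(n_v+1)$. Lemma 1(a) gives the first claim.

For the second claim, the terms with $n_v>J$ contribute at most $(\varepsilon_J+o(1))V$ to $L(\Phi)$. This follows from (4) and $D\log n=o(V)$.

Now let $e(d)=\max_k|\phi_k(d)-\phi^T_k(d)|$, and consider a term with tokens in documents $d_1,\dots,d_j$, where $j\le J$. The integral $\int\prod_i(\Phi^T\pi)(d_i)\,\mathrm{Dir}_\eta(d\pi)$ is bounded away from zero by Lemma 2(b). Replacing $\Phi^T$ by $\Phi$ increases it by at most $C^J(e^{\sum_ie(d_i)}-1)$. Since $1+a(e^z-1)\le e^{az}$ for $a\ge1$ and $z\ge0$, its logarithm increases by at most $C_J\sum_ie(d_i)$.

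Because $V/(D\log n)\to\infty$, Chernoff's bound shows that, with probability tending to one, no document contains more than $C_JV/D$ tokens of such terms. The total increase is thus at most a constant times $V\|e\|=o(V)$. Letting $J\to\infty$ proves (11).

STEP 3 (lower bound): Take $T\in\mathcal I_\eta$, and let $\mathcal E=\{\Phi\ge(1-1/n)\Phi^T\}$. By Lemma 2(b), $\Pi^\circ(\mathcal E)\ge e^{-CD\log n}=e^{-o(V)}$. On $\mathcal E$ we have $L(\Phi)\ge L(\Phi^T)-C$.

Removing $\mathcal B$ changes the integral of $e^\Lambda d\Pi^\circ$ over $\mathcal E$ by a vanishing fraction. On $\mathcal E\setminus\mathcal B$, Lemma 3 gives $m\to m^T$ uniformly. By (10) and (11),
$$\int e^\Lambda d\Pi\ge A_nZ_n\exp\big\{V\big(\max_{\mathcal I}\Psi_\eta-o(1)\big)\big\}.\tag{12}$$
In particular, $\mathcal B$ has vanishing posterior probability.

STEP 4 (part (a)): Fix $\varepsilon>0$. By Lemma 3 and (11), each $T\in\mathcal I$ has a $\delta>0$ for which the set
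$$\mathcal N_T=\{\max_k\|\phi_k-\phi_k^T\|<\delta\}\setminus\mathcal B$$
has three properties for large $n$. Its elements are within $\varepsilon$ of $T$, they satisfy $|\log(m_k/m_k^T)|\le\varepsilon$, and they satisfy $L(\Phi)\le V(\psi(T)+\varepsilon)$. Consequently,
$$\int_{\mathcal N_T}e^\Lambda d\Pi\le A_nZ_n\exp\{V(\Psi_\eta(T)+C\varepsilon)\}.\tag{13}$$
By compactness and Lemma 3, finitely many sets $\mathcal N_T$ eventually cover the complement of $\mathcal B$. Comparing (12) with (13), and taking $\varepsilon$ small, proves (a).

STEP 5 (part (b)): Fix $\varepsilon'>0$. Let $\mathcal F$ be the event that, for some $k$, no term has $\pi_{vk}\ge1-\varepsilon'$.

Under the measure proportional to $e^\Lambda d\Pi^\circ$, the $\pi_v$ are independent given $\Phi$. Each is a mixture of Dirichlet laws whose parameters are $\eta$ plus nonnegative integers summing to $n_v$. A positive fraction of terms have $n_v=c$. For these, the probability that $\pi_{vk}\ge1-\varepsilon'$ is bounded below, whatever $\Phi$ is.

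Restricting the integral in (13) to $\mathcal F$ therefore multiplies the bound by $Ke^{-\kappa V}$, where $\kappa$ does not depend on $\varepsilon$. Taking $\varepsilon$ small shows that $\mathcal F$ has vanishing posterior probability. The same holds if $\varepsilon'\to0$ slowly.

Consider parameters outside $\mathcal B\cup\mathcal F$ that converge to $T\in\mathcal I_\eta$. Any other factorization of $B\Theta$, with the same $\omega$, has the same value of $\Lambda$. By Lemma 3, it converges along a subsequence to some $T'\in\mathcal I$. For each $k$, some term satisfies
$$\|\phi_k-\Phi'\pi'_v\|=\|\phi_k-\Phi\pi_v\|\le2\varepsilon'.$$
Hence $t_k\in[T']$ for all $k$, so $T'\in\mathcal I_\eta^\uparrow$.

STEP 6 (large $\eta$): For $\eta\ge1$, the $\mathrm{Dir}_\eta$ probability that $\min_k\pi_k\ge1/2K$ is bounded below. On that event, $\sum_k\pi_k\langle t_k,x\rangle\ge\langle s,x\rangle/2K$. Together with (3), this gives
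$$-C\min\{j,\ \eta\log(j+1)\}\le u_\eta-u_0\le u-u_0.$$
By dominated convergence, $\Psi_\eta(T)/\eta\to-\sum_k\log m_k^T$ uniformly on $\mathcal I$. Every limit point of $\mathcal I_\eta$ therefore minimizes $\prod_km_k^T$. ∎
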